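# A Short Finiteness Proof for Simplex-Type Algorithms with s-Monotone Index Selection Rules, and a Correction for the Criss-Cross Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csizmadia and Illés stated that the primal and dual simplex algorithms, the primal and dual monotonic build-up (MBU) simplex algorithms and the criss-cross algorithm are finite under every s-monotone index selection rule. We derive the four simplex-type statements, in full generality, from one short sign lemma. The criss-cross statement, which they gave without proof, is false under their definition: we exhibit a cycle on five variables. With one additional condition, the same lemma proves it too. The condition holds for the minimal index and most-often-selected-variable rules, and for the last-in-first-out rule with a specified tie-break.

**Keywords:** linear programming, pivot algorithms, anti-cycling, s-monotone index selection rules.

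**Mathematics Subject Classification:** 90C05, 90C49.

## 1 Introduction

For $A\in\mathbb R^{m\times n}$ of rank $m$, consider the pair of problems

$$\text{(P)}\quad \min\{c\cdot x: Ax=b,\ x\ge0\},\qquad\qquad \text{(D)}\quad \max\{b\cdot\pi: A^T\pi\le c\}.$$

A pivot algorithm often has several candidates for entering or leaving the basis, and an index selection rule decides among them. Theorem 4.6 of Csizmadia and Illés [6] asserts that five algorithms terminate whenever this rule is *s-monotone*. We prove the following.

1. The primal and dual simplex and MBU simplex algorithms are finite under every s-monotone rule (Theorem 3.3).
2. The criss-cross algorithm can cycle under a rule that is s-monotone as defined in [6] (Proposition 4.1). That clause of the theorem therefore cannot be proved as stated.
3. The criss-cross algorithm is finite under one additional condition (Theorem 4.2). This covers the minimal index rule and the most-often-selected-variable (MOSV) rules of [6]. It covers their last-in-first-out (LIFO) rules if, within a pivot, the index chosen second counts as the more recent (Corollary 4.3).

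The idea of comparing the two bases at which a least preferred variable enters and leaves is due to Bland [3]. We follow Chvátal's version [4] in working directly with the variables that keep moving. The four cases in the criss-cross proof go back to Terlaky [9], and Fukuda and Matsui [7] gave a short proof for the minimal index rule. Zhang analysed LIFO and MOSV for the simplex and criss-cross algorithms [10, 11], and Bilen, Csizmadia and Illés did so for variants of the MBU algorithm [2]. A later paper [5] treats the criss-cross algorithm with s-monotone rules. We have not been able to check its exact hypotheses, and our counterexample refers to the definition in [6].

The present proof is simpler in two ways. First, the sign argument is made once, without reference to any algorithm, so no minimal cycling example or almost terminal tableau is needed. Second, the MBU algorithm is handled by following one feasible point. Its feasibility is a compact form of the invariants of Anstreicher and Terlaky [1], and is proved here in a few lines. The corresponding proof in [6] uses two results quoted from [1] and four further lemmas.

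Let $R$ be the row space of $A$. To a basis with index set $B$ and complement $N$ we attach the following vectors of $\mathbb R^n$:

- the basic solution $x$, which solves $Ax=b$ and vanishes on $N$;
- the reduced cost vector $z\in c+R$, which vanishes on $B$;
- for $j\in N$, the direction $d^j\in\ker A$, equal to $1$ at $j$ and to $0$ elsewhere on $N$;
- for $i\in B$, the tableau row $y^i\in R$, equal to $1$ at $i$ and to $0$ elsewhere on $B$.

The tableau entries are $t_{ij}=y^i_j=-d^j_i$. We use the classical orthogonality theorem [8] in the following form.

**Result 1.1.** *For two bases, with primes marking the second, and for $j\in N$, $i\in B'$,*

$$d^j\cdot z'=z_j,\qquad d^j\cdot y'^{\,i}=0,\qquad x\cdot y'^{\,i}=x'_i,\qquad x\cdot z'=-\,x'\cdot z. \tag{1}$$

*Proof.* The vectors $d^j,\ x-x'\in\ker A$ are orthogonal to $y'^{\,i},\ z-z'\in R$. Expand the four products, using $d^j\cdot z=z_j$, $x'\cdot y'^{\,i}=x'_i$ and $x\cdot z=x'\cdot z'=0$. ∎

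Section 2 gives the definitions and the sign lemma. Section 3 treats the simplex-type algorithms, Section 4 the criss-cross algorithm, and Section 5 a remaining question.

## 2 s-monotone rules and a sign lemma

Iteration $k$ starts with a basis $B_k$, its complement $N_k$ and a preference vector $s_k$. An index $p_k$ leaves and an index $q_k$ enters; both are said to *move* at $k$. We call $i$ *preferred* to $l$ at $k$ if $s_k(i)>s_k(l)$. To *select* among candidates means to take one with the largest value of $s_k$, breaking ties arbitrarily. For an infinite sequence of basis exchanges, $I^*$ denotes the set of indices that move infinitely often.

**Definition 2.1** ([6, Definition 2.3]). A rule is *s-monotone* if the following hold.

1. A pivot can change only the entries of $s$ at the two moving indices, and cannot decrease them.
2. Every infinite sequence of basis exchanges contains, with $r$ arbitrarily large, consecutive moves $r<t$ of some index $l\in I^*$ such that
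   - **(a)** $l\in B_r$, and all other indices of $I^*\cap B_r$ are preferred to $l$ at $r$;
   - **(b)** all indices of $I^*$ that move strictly between $r$ and $t$ are preferred to $l$ at $t$.

In [6], the move of $l$ at $r$ is expressed by saying that $l$ occurs "again" at $t$. The definition printed there has $B_r$ in (a), whereas the proofs let $l$ enter at $r$. To cover both, we call $(l,r,t)$ a **critical triple** if it is as in condition 2, with (a) holding either as written or with $N_r$ in place of $B_r$. Our finiteness proofs use s-monotonicity only through the existence of arbitrarily late critical triples.

Given an infinite run, we discard an initial part so that only indices of $I^*$ move.

**Definition 2.2.** A vector $u$ is a *leaving witness* for iteration $k$ if

- $u$ vanishes outside $B_k\cup\{q_k\}$, and $u_{p_k}<0$;
- every $i\in I^*$ with $u_i<0$ lies in $B_k$ and is not preferred to $p_k$ at $k$.

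An *entering witness* is defined in the same way, with $N_k,q_k,p_k$ in place of $B_k,p_k,q_k$.

The second requirement holds whenever all the indices it concerns were candidates in the selection.

**Lemma 2.3.** *Let $(l,r,t)$ be a critical triple. Let $u$ be a leaving witness for the one of $r,t$ at which $l$ leaves, and $v$ an entering witness for the other. Then $u\cdot v>0$.*

*Proof.* The statement is symmetric in basic and nonbasic indices, so assume that $l$ leaves at $r$ and enters at $t$. We have $u_lv_l>0$. Let $i\ne l$ satisfy $u_iv_i\ne0$. Then $i\in B_{r+1}\cap N_{t+1}$, so $i$ moves and belongs to $I^*$.

If $u_i<0$, then $i\in B_r$ and $i$ is not preferred to $l$ at $r$, contrary to (a). If $v_i<0$, then $i\in N_t$, so $i$ moves strictly between $r$ and $t$; but it is not preferred to $l$ at $t$, contrary to (b). Hence $u_iv_i>0$. ∎

## 3 Finiteness of the simplex-type algorithms

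For each algorithm we find witnesses whose product is negative by (1), contradicting Lemma 2.3.

### 3.1 The primal simplex algorithm

> Start from a basis with $x\ge0$. While $z$ has a negative entry:
>
> 1. Select $q$ among the indices with $z_q<0$, and put $d=d^q$.
> 2. If $d\ge0$, stop: (P) is unbounded.
> 3. Select $p$ among the indices attaining $\vartheta=\min\{x_i/|d_i|:d_i<0\}$, and pivot on $(p,q)$.

**Theorem 3.1.** *The primal simplex algorithm is finite under every s-monotone rule.*

*Proof.* Suppose that a run is infinite. A pivot replaces $x$ by $x+\vartheta d$, where $\vartheta\ge0$, and lowers the objective by $\vartheta|z_q|$. There are finitely many bases, so eventually $\vartheta=0$ and $x$ is constant. This constant vector vanishes on $I^*$, since each index of $I^*$ is nonbasic infinitely often.

From then on, every $i\in I^*$ with $d_i<0$ attains the minimum in step 3, so $d$ is a leaving witness. By step 1, $z$ is an entering witness. For any two such iterations, (1) gives $d\cdot z'=z_q<0$, contradicting Lemma 2.3. ∎

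### 3.2 The primal MBU simplex algorithm

In our notation the algorithm of [1, 6] reads as follows, with $\min\emptyset=\infty$.

> Start from a basis with $x\ge0$. While $z$ has a negative entry, take any *driving index* $g$ with $z_g<0$, and repeat these steps as long as $z_g<0$:
>
> 1. Put $d=d^g$. If $d\ge0$, stop: (P) is unbounded.
> 2. Select $p$ among the indices attaining $\vartheta=\min\{x_i/|d_i|:d_i<0\}$. Put $y=y^p$, so that $y_g=-d_p>0$.
> 3. Put $\theta_1=|z_g|/y_g$ and $\theta_2=\min\{z_j/|y_j|:z_j\ge0,\ y_j<0\}$.
> 4. If $\theta_1\le\theta_2$, pivot on $(p,g)$ (a *driving pivot*). Otherwise select $q$ among the indices attaining $\theta_2$, and pivot on $(p,q)$ (an *auxiliary pivot*).

**Theorem 3.2.** *The primal MBU simplex algorithm is finite under every s-monotone rule.*

*Proof.* Suppose that a run is infinite. A superscript $+$ refers to the next iteration.

*The entering witness.* We have $z^+=z+\min(\theta_1,\theta_2)\,y$. Thus nonnegative entries of $z$ stay nonnegative, an auxiliary pivot keeps $z_g<0$, and a driving pivot makes $z_g=0$. So there are at most $n$ driving pivots, and eventually all pivots are auxiliary, with a fixed $g$.

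Each of these pivots raises $z_g$ by $\theta_2y_g\ge0$. There are finitely many bases, so eventually $\theta_2=0$ and $z$ is constant. This constant vector vanishes on $I^*$, since each index of $I^*$ is basic infinitely often. Hence every $j\in I^*$ with $y_j<0$ attains $\theta_2$, and $y$ is an entering witness.

*The leaving witness.* Follow the point

$$w=x+\vartheta d.$$

It satisfies $Aw=b$ and $w_g=\vartheta$, and it vanishes at $p$ and on $N\setminus\{g\}$. A solution of $Aw=b$ is determined by its entries on $N^+$. Therefore

$$w=x^+\ \text{ after a driving pivot},\qquad w=x^++\vartheta d^+\ \text{ after an auxiliary pivot}. \tag{2}$$

If $x+\lambda d\ge0$ for some $\lambda$, then by its definition $\vartheta$ is the largest such $\lambda$, and so $w\ge0$. Initially $\lambda=0$ works, and (2) supplies such a $\lambda$ for each following iteration. By induction, $w\ge0$ throughout, and $\vartheta^+\ge\vartheta$ after every auxiliary pivot.

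Since $\vartheta$ takes finitely many values, it is eventually constant, and by (2) so is $w$. This constant vector vanishes on $I^*$, because $w_p=0$ and each index of $I^*$ leaves infinitely often. Hence every $i\in I^*$ with $d_i<0$ attains the minimum in step 2. So $d-e_g$ is a leaving witness, where $e_g$ is the $g$-th unit vector.

For any two sufficiently late iterations, (1) gives $(d-e_g)\cdot y'=-y'_g<0$, contradicting Lemma 2.3. ∎

### 3.3 The dual algorithms

Let the rows of $K$ form a basis of $\ker A$, and let $Ax^0=b$. In the slack variables $z=c-A^T\pi$, problem (D) becomes

$$\min\{x^0\cdot z: Kz=Kc,\ z\ge0\}.$$

Its bases are the complements of the bases of (P), and the two dual algorithms are the primal ones applied to it. Complementing all bases leaves the critical triples unchanged, so both proofs above apply. We have proved the following.

**Theorem 3.3.** *The primal and dual simplex algorithms and the primal and dual MBU simplex algorithms are finite under every s-monotone rule. This holds with either $B_r$ or $N_r$ in condition (a).*

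## 4 The criss-cross algorithm

For this algorithm, [6] refers to Terlaky [9]. With selection by $s$ in place of selection by minimal index, it reads as follows.

> Start from any basis. While some index $i$ has $x_i<0$ or $z_i<0$:
>
> 1. Select one of these indices (the *first choice*).
> 2. If it is a basic index $p$, select $q$ among the indices with $y^p_q<0$. If there are none, stop: (P) is infeasible.
> 3. If it is a nonbasic index $q$, select $p$ among the indices with $d^q_p<0$. If there are none, stop: (D) is infeasible.
> 4. Pivot on $(p,q)$.

The index selected in step 2 or 3 is the *second choice*.

### 4.1 A cycling example

**Proposition 4.1.** *The criss-cross algorithm can cycle under a rule satisfying Definition 2.1, even if no preference vector has two equal entries.*

*Proof.* Minimize $-x_1+x_5$ subject to $x\ge0$ and

$$-4x_1+x_2+2x_5=-1,\qquad 2x_1+x_3-x_5=1,\qquad x_1+x_4=1.$$

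Start with $B_1=\{2,3,4\}$ and $s_1(i)=i$. After each pivot, add $5$ to the smallest entry of $s$. The algorithm is forced to proceed as follows.

| $k$ | $B_k$ | $s_k$ | $x$ | $z$ | Vector of the first choice | $(p_k,q_k)$ |
|---|---|---|---|---|---|---|
| 1 | 2, 3, 4 | $(1,2,3,4,5)$ | $(0,-1,1,1,0)$ | $(-1,0,0,0,1)$ | $y^2=(-4,1,0,0,2)$ | $(2,1)$ |
| 2 | 1, 3, 4 | $(6,2,3,4,5)$ | $(\frac14,0,\frac12,\frac34,0)$ | $(0,-\frac14,0,0,\frac12)$ | $d^2=(\frac14,1,-\frac12,-\frac14,0)$ | $(4,2)$ |
| 3 | 1, 2, 3 | $(6,7,3,4,5)$ | $(1,3,-1,0,0)$ | $(0,0,0,1,1)$ | $y^3=(0,0,1,-2,-1)$ | $(3,5)$ |
| 4 | 1, 2, 5 | $(6,7,8,4,5)$ | $(1,1,0,0,1)$ | $(0,0,1,-1,0)$ | $d^4=(-1,0,0,1,-2)$ | $(1,4)$ |
| 5 | 2, 4, 5 | $(6,7,8,9,5)$ | $(0,1,0,1,-1)$ | $(1,0,1,0,0)$ | $y^5=(-2,0,-1,0,1)$ | $(5,3)$ |

Now $B_6=B_1$ and $s_6=s_1+(5,\dots,5)$, so these pivots repeat forever.

It remains to define the rule on every sequence of exchanges. Start with $s_1(i)=i$, and use the update above as long as the sequence agrees with this periodic one. From the first disagreement on, leave $s$ unchanged.

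Condition 1 holds because, in each row of the table, the index with the smallest entry moves. On the periodic sequence, condition 2 holds with $(l,r,t)=(2,\,5h+1,\,5h+2)$ for every $h\ge0$: index $2$ is the least preferred basic index at $r$, and nothing moves strictly between $r$ and $t$. On any other infinite sequence, $s$ is eventually constant with distinct entries. There we take for $l$ the least preferred index of $I^*$, and for $r$ any sufficiently late iteration at which it leaves. ∎

### 4.2 Finiteness under an additional condition

The first choice compares basic with nonbasic indices, whereas (a) compares $l$ only with indices on its own side. The following condition on a critical triple supplies the missing comparisons.

- **(c)** If $l$ is the first choice at both $r$ and $t$, then every other index that moves at one of $r,\dots,t-1$ is preferred to $l$ at both $r$ and $t$.

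**Theorem 4.2.** *The criss-cross algorithm is finite under any rule that guarantees, in an infinite run, arbitrarily late critical triples satisfying (c).*

*Proof.* If the first choice is a basic index $p$, then $x$ is a leaving witness and $y^p$ an entering witness. If it is a nonbasic index $q$, then $d^q$ is a leaving witness and $z$ an entering witness.

Suppose that a run is infinite, and take a late critical triple satisfying (c). Use unprimed symbols where $l$ leaves and primed symbols where it enters. By (1), three of the four possible products of witnesses contradict Lemma 2.3:

$$d^q\cdot z'=z_q<0,\qquad d^q\cdot y'^{\,p'}=0,\qquad x\cdot y'^{\,p'}=x'_{p'}<0.$$

So $l$ is the first choice both times, and $x\cdot z'>0$. By (1), some index $i$ has $x'_iz_i<0$. It lies in $B'\cap N$, so it differs from $l$ and moves at one of $r,\dots,t-1$. Since $x'_i<0$ or $z_i<0$, it was a candidate for the first choice at $r$ or at $t$. This contradicts (c). ∎

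For feasibility problems the objective is zero and the last case cannot occur, so (c) is not needed there.

We finally check the concrete rules of [6].

- The *minimal index rule* has $s_k(i)=n+1-i$.
- *Generalized MOSV* starts from $s=0$ and adds $\delta_k$ to both moving entries at iteration $k$, where $0<\delta_1\le\delta_2\le\cdots$. Ordinary MOSV has $\delta_k=1$.
- *LIFO* starts from $s=0$ and sets both moving entries to $k$. *Generalized LIFO* uses another strictly increasing positive sequence, and so gives the same preferences. We break the tie between the two moving indices in favour of the second choice. Equivalently, the first choice receives $2k$ and the second $2k+1$.

**Corollary 4.3.** *The criss-cross algorithm is finite under the minimal index rule, under (generalized) MOSV with arbitrary tie-breaking, and under (generalized) LIFO with the tie-break just described.*

*Proof.* Suppose that a run is infinite. For the minimal index rule, any two late consecutive moves of $l=\max I^*$ give a critical triple satisfying (c).

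For the other rules, the entries of $s$ on $I^*$ tend to infinity. Given a large $M$, let $r$ be the last iteration at which some index of $I^*$ has value below $M$. Then $r\to\infty$ as $M\to\infty$. Every such index moves at $r$, so there are at most two. Let $l$ be one of them, namely the second choice if there are two, and let $t$ be its next move.

The other indices of $I^*$ on the same side as $l$ do not move at $r$. Their values are therefore at least $M$, which gives (a) for that side. Condition (b) is immediate for LIFO. For MOSV, an index $i$ moving at $k$, with $r<k<t$, satisfies

$$s_t(i)\ge M+\delta_k>s_r(l)+\delta_r=s_t(l).$$

Finally, if $l$ is the first choice at $r$, it is the only index of $I^*$ below $M$, so all the others are preferred to it at $r$. Under either update, the second choice at $r$ remains preferred to $l$ through iteration $t$. Together with (b), this gives (c), and Theorem 4.2 applies. ∎

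## 5 Conclusions and further research

An s-monotone rule forces a positive product between a leaving and an entering witness, and orthogonality forbids it. This proves the theorem of [6] for all four simplex-type algorithms. The criss-cross algorithm has one further product, $x\cdot z'$, which orthogonality does not force to be nonpositive. Proposition 4.1 shows that Definition 2.1 does not suffice in that case, and condition (c) repairs it.

We have not determined whether the criss-cross algorithm with LIFO stays finite when the tie between the two indices of a pivot is broken arbitrarily. Theorem 3.3 needs no restriction on ties.
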